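# The Sample Complexity of Differentially Private Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Xiao (2014) showed that the sample complexity of learning a class $C$ with pure differential privacy equals, up to constants, the one-way communication complexity of evaluating concepts from $C$. Both are $\Theta(\mathrm{PRDim}(C))$, where $\mathrm{PRDim}$ is the probabilistic representation dimension. However, a protocol is likely to be correct at *every* point, while a learner is only correct on average over its training distribution. We ask what it costs a private learner to keep the pointwise guarantee.

Say that a learner *extrapolates* if it is likely to be correct at every point on which all accurate concepts in $C$ agree. Proper learners do this automatically, but private proper learning can be arbitrarily more expensive than private learning. We determine the worst-case cost of private extrapolation up to logarithmic factors:

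- Every class has an $\alpha$-differentially private extrapolating learner with error $\varepsilon$ that uses $\tilde O(\mathrm{VC}(C)\cdot\mathrm{PRDim}(C)/(\alpha\varepsilon))$ examples, for $\alpha\le1$.
- The product is necessary. In particular, some classes can be learned privately from $O(k)$ examples but need $\Omega(k^2/\log k)$ examples for private extrapolation.
- Our algorithm also gives a new bound for ordinary PAC learning. For classes of bounded VC dimension, the sample complexity is $\mathrm{PRDim}(C)/\alpha$ up to logarithmic factors throughout the range $1\le\alpha\le\mathrm{PRDim}(C)$.

## 1 Introduction

A published classifier is often applied to points unlike those it was trained on. Suppose the labels come from a concept $f$ in a known class $C$. The training distribution $\mathcal D$ can then force the label of a point far outside its support, since every concept that is accurate on $\mathcal D$ may take the same value there. We call such a point *determined*. A proper learner outputs an accurate member of $C$, so it labels all determined points correctly.

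Under pure differential privacy (Dwork et al., 2006), properness is expensive. The generic proper learner of Kasiviswanathan et al. (2011) uses $O(\log|C|)$ examples. For the class $\mathsf{Point}_b$ of point functions on $b$-bit strings, proper learners need $\Omega(b)$ examples, whereas improper ones need only $O(1)$ (Beimel et al., 2010). Optimal private learners are therefore improper in general. Their sample complexity $\mathrm{SCDP}(C)$ is characterized by $\mathrm{PRDim}(C)$ (Beimel et al., 2013).

An improper learner promises nothing away from $\mathcal D$. Suppose that $\mathcal D$ is concentrated on the positive point of a target in $\mathsf{Point}_b$. Then the whole domain is determined. Yet the constant hypothesis $1$, which is wrong everywhere else, is a perfect PAC solution.

The work of Feldman and Xiao (2014) suggests that more is possible. By a minimax argument, they turn a probabilistic representation into a protocol in which Alice describes a concept $g$ with $O(\mathrm{PRDim}(C))$ bits. For each $x$, Bob recovers $g(x)$ with good probability. Thus a short randomized hypothesis can imitate a concept on the whole domain. Their conversion back to a learner loses this property, because it selects among Bob's functions by training error. This raises a question that, to our knowledge, has not been studied:

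> *How many examples does a private learner need in order to be correct, with good probability, at every determined point?*

### 1.1 Our results

We say that a PAC learner with this additional property *extrapolates* (Definition 2.1). Our first result is that extrapolation costs at most a factor of about the VC dimension.

**Theorem 1.1.** *Let $d=\mathrm{VC}(C)\ge1$ and $k=\mathrm{PRDim}(C)+1$. For all $\alpha>0$ and $\varepsilon,\delta\in(0,1/2)$, the class $C$ has an $\alpha$-differentially private $(\varepsilon,\delta)$-extrapolating learner with sample complexity*
$$\tilde O\left(\frac d\varepsilon+\frac{dk}{\alpha\varepsilon}\right)\cdot\log\frac1\delta .$$

Here $\tilde O$ hides a fixed power of $\log(dk/(\varepsilon\min\{\alpha,1\}))$. Nothing depends on the size of the class or of its domain. The learner is not computationally efficient.

Our second result is that the product $dk$ cannot be avoided.

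**Theorem 1.2.** *For all integers $d\ge2$ and $k\ge16d\log d$ there is a class $C$ with $\mathrm{VC}(C)=O(d\log d)$ and $\mathrm{PRDim}(C)=O(k)$ that has the following property. For all $\varepsilon\le1/4$ and $\alpha\le k/(32\log d)$, every $\alpha$-differentially private $(\varepsilon,1/4)$-extrapolating learner for $C$ uses at least $dk/(48\alpha\varepsilon)$ examples.*

Recall that $\mathrm{VC}(C)=O(\mathrm{SCDP}(C))$. The theorems therefore show that the largest possible gap between private learning and private extrapolation is quadratic, up to logarithmic factors.

For the upper bound, we privately sample Alice's message for an accurate concept. It does not suffice to run the exponential mechanism (McSherry and Talwar, 2007) on messages, scoring each by the best concept that could send it. That chooses the concept after the public coins, which voids the guarantee of the protocol. Nor can we test the result, since we have no examples from the region where it must be correct.

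Instead we choose a distribution over concepts by solving a convex program. Its regularizer is built from Gaussian channels at many noise levels. Solving the program on a subsample of size $m$ changes the law of the message by only $\tilde O(dk/(\varepsilon m))$ in expected KL divergence. We then show that stability at rate $1/m$ can be converted into pure privacy.

For the lower bound, a concept consists of $d$ lines over the ring $\mathbb F_2[T]$, and each example involves one line. A hard test point can be labeled using $O(k)$ bits about any single line. It cannot be labeled by collecting a few bits about each line. A private learner must therefore see $\Omega(k/\alpha)$ examples of some line.

### 1.2 Related work

Determined points form the complement of the disagreement region used in reliable and active learning (Rivest and Sloan, 1988; Cohn et al., 1994). Hanneke and Kpotufe (2019) study how the accuracy of concepts transfers between distributions. Private prediction (Dwork and Feldman, 2018) can use a non-private proper learner to label given test points, but it does not publish a hypothesis.

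Earlier work implies a polynomial bound for our problem. Run the $(\alpha,\beta)$-private proper learner of Ghazi et al. (2021) with $\beta=2^{-\Theta(k)}$ and publish Alice's message. Replacing the message by a uniform one with small probability makes the privacy pure. The resulting bound grows with the sixth power of Littlestone's dimension, which can be of order $k$ even when $d=1$. We know of no earlier bound close to Theorem 1.1.

Dharangutte and Sanyal (2027) characterize approximately private learning by the probability mass that a learner's outputs share under deletions. Their guarantee concerns the training distribution. Privacy from subsamples goes back to Nissim et al. (2007); see Steinke and Steinke (2025) for recent progress.

Several of our tools have precedents. Iterated clipping is used in private mean estimation (Biswas et al., 2020); we apply it to log-densities and release nothing between rounds. Chaining with a change of measure at each scale appears in Audibert and Bousquet (2007), and related information-theoretic versions in Asadi et al. (2018) and Zhou et al. (2022). Asadi and Abbe (2020) propose multiscale entropic regularization.

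Our hard class makes a promise cheaply checkable, in the spirit of cheat sheets (Aaronson et al., 2016). The check is a standard fingerprint test for point-line incidence, whose integer version is studied by Göös et al. (2026). The analysis borrows the major and minor frequencies of the circle method, and resembles Fourier proofs of leakage resilience (Benhamouda et al., 2018).

## 2 Preliminaries

The domain $X$ is finite. We write $\log$ for the base-2 logarithm and measure information in nats.

### 2.1 Learning models

For a target $f\in C$ and a distribution $\mathcal D$ on $X$, let $\mathrm{err}_{\mathcal D}(h)=\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]$. For a labeled sample $S$, let $\mathrm{err}_S(h)$ be the fraction of examples that $h$ mislabels. For a distribution $\pi$ on $C$, let $\mathrm{err}_S(\pi)=\mathbf E_{g\sim\pi}\mathrm{err}_S(g)$. A sample is *realizable* if some concept makes no error on it.

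**Definition 2.1.** A point $x$ is *$\varepsilon$-determined* by $(f,\mathcal D)$ if $g(x)=f(x)$ for every $g\in C$ with $\mathrm{err}_{\mathcal D}(g)\le\varepsilon$. A learner *$(\varepsilon,\delta)$-extrapolates* if, for all $f\in C$ and all $\mathcal D$, its output $h$ on i.i.d. examples from $\mathcal D$ labeled by $f$ satisfies:

1. $\Pr[\mathrm{err}_{\mathcal D}(h)>\varepsilon]\le\delta$;
2. $\Pr[h(x)\ne f(x)]\le\delta$ for each $\varepsilon$-determined $x$.

An algorithm is *$\alpha$-differentially private* if replacing one example, in any sample, changes the probability of each output by a factor of at most $e^\alpha$. Replacing $t$ examples then changes it by a factor of at most $e^{\alpha t}$.

### 2.2 Representation dimension and communication complexity

Let $\mathrm R^{\to,\mathsf{pub}}_\rho(C)$ be the least cost of a public-coin one-way protocol in which Alice holds $g\in C$, Bob holds $x\in X$, and Bob outputs $g(x)$ with error at most $\rho$ on every input. We use $\mathrm{PRDim}$ only through the following result.

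**Theorem 2.2** (Feldman and Xiao, 2014). *Up to rounding, $\mathrm R^{\to,\mathsf{pub}}_{7/16}(C)\le\mathrm{PRDim}(C)\le\mathrm R^{\to,\mathsf{pub}}_{1/16}(C)$.*

By repetition, error $\rho$ can be achieved with $O((\mathrm{PRDim}(C)+1)\log(1/\rho))$ bits.

A *transcript* $\omega$ consists of the public coins and Alice's message. It defines Bob's function $h_\omega:X\to\{0,1\}$. Let $P_g$ be the law of the transcript when Alice holds $g$, and let $P_\pi=\mathbf E_{g\sim\pi}P_g$. Let $U$ be the law of the coins together with a uniform message. A $c$-bit protocol satisfies $P_g\le2^cU$ pointwise.

### 2.3 Information theory background

We use Pinsker's inequality and the change of measure inequality $\mathbf E_\mu\varphi\le\mathrm{KL}(\mu\|\mu^*)+\ln\mathbf E_{\mu^*}e^\varphi$. The next lemma is a form of the Pythagorean inequality of Csiszár (1975).

**Lemma 2.3.** *Consider finitely many channels $g\mapsto P^j_g$ with inputs in $C$. Let $I_j(\pi)$ be the mutual information of channel $j$ under the input law $\pi$. Suppose that $F(\pi)$ is an affine function minus $\sum_ja_jI_j(\pi)$, where $a_j\ge0$, and that $\pi^*$ minimizes $F$. Then for all $\pi$,*
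$$F(\pi)-F(\pi^*)\ge\sum_ja_j\,\mathrm{KL}(P^j_\pi\|P^j_{\pi^*}).$$

*Proof.* Let $\pi_s=(1-s)\pi^*+s\pi$. The chain rule gives
$$I_j(\pi_s)\ge(1-s)I_j(\pi^*)+sI_j(\pi)+s\,\mathrm{KL}(P^j_\pi\|P^j_{\pi_s}).$$
Substitute this into $F(\pi^*)\le F(\pi_s)$ and divide by $s$. Then let $s\to0$, using the lower semicontinuity of KL divergence. ∎

Let $v$ be a random vector in $\{0,1\}^n$ and let $z\in[0,\infty)^n$. The *Gaussian channel of strength $z$* outputs $Y_l=z_lv_l+\sqrt{z_l}\,G_l$ for $l\in[n]$, where the $G_l$ are independent standard Gaussians.

**Lemma 2.4** (Guo et al., 2005; Payaró and Palomar, 2009, Lemma 1 and Theorem 2). *The function $I(z)=I(v;Y)$ satisfies*
$$\frac{\partial I}{\partial z_l}=\frac12\mathbf E\,\mathrm{Var}(v_l\mid Y),\qquad\frac{\partial^2I}{\partial z_l\,\partial z_{l'}}=-\frac12\mathbf E\left[\mathrm{Cov}(v_l,v_{l'}\mid Y)^2\right].$$

The entrywise square of a covariance matrix is positive semidefinite. Hence $I$ is concave in $z$, and by continuity this holds on the closed orthant.

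## 3 Extrapolation from communication protocols

Theorem 1.1 follows from the next result, which applies to any randomized encoding of concepts.

**Theorem 3.1.** *For every $\eta\in(0,1/10]$ there is a constant $c_\eta$ such that the following holds. Let $\mathrm{VC}(C)=d\ge1$. Let $(P_g)_{g\in C}$ and $U$ be distributions on a finite set with $P_g\le e^KU$, where $K\ge1$. Let $\alpha,\varepsilon\in(0,1]$, and let $n\ge2$ satisfy*
$$n\ge c_\eta\,\frac{dK\log^3n\,\log^2(2K)}{\alpha\varepsilon}.$$
*Then there is an $\alpha$-differentially private algorithm whose output on each realizable sample $S$ of size $n$ is within statistical distance $4\eta$ of $P_\pi$, for some $\pi$ with $\mathrm{err}_S(\pi)\le2\varepsilon$.*

Section 3.1 reduces privacy to stability under subsampling. Section 3.2 constructs a stable choice of $\pi$.

### 3.1 From stability to privacy

Write $A\sim p$ when $A\subseteq[n]$ contains each index independently with probability $p$. Suppose we are given distributions $Q_{S,p,A}$ that depend on $S$ only through the examples indexed by $A$. Call $S$ *$\kappa$-stable with target $Q$* if $Q\le e^KU$ and
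$$\mathbf E_{A\sim p}\,\mathrm{KL}(Q\|Q_{S,p,A})\le\kappa/p\qquad\text{for all }p\in(0,1].$$

**Lemma 3.2.** *Let $N=\lceil\log(K/\eta^2)\rceil$ and $0<\kappa\le\eta^2/2$. There is a $(24N^2\kappa/\eta^2)$-differentially private algorithm whose output is within statistical distance $4\eta$ of $Q$ whenever its input is $\kappa$-stable with target $Q$.*

*Proof.* For $i\in[N]$ set
$$K_i=K2^{-i},\qquad p_i=\kappa/K_i,\qquad c_i=6NK_i/\eta^2.$$
Since $\eta^2/2<K_N\le\eta^2$, we have $p_i\le1$ and $e^{-c_i}\le e^{-3N}\le\eta$. Let $\lambda_{i,A}=\ln(Q_{S,p_i,A}/U)$, allowing the value $-\infty$. Define functions on the support of $U$ by $\phi_0=0$ and
$$\phi_i=\mathbf E_{A\sim p_i}\,\mathrm{median}\left(\phi_{i-1}-c_i,\ \lambda_{i,A},\ \phi_{i-1}+c_i\right).$$
The algorithm outputs $\omega$ with probability proportional to $e^{\phi_N(\omega)}U(\omega)$.

**Privacy.** The median is 1-Lipschitz in $\phi_{i-1}$, and changing $\lambda_{i,A}$ moves it by at most $2c_i$. A replaced example belongs to $A$ with probability $p_i$. By induction, $\phi_N$ changes pointwise by at most $\sum_i2c_ip_i=12N^2\kappa/\eta^2$. Normalization at most doubles this bound. This argument does not use stability.

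**Accuracy.** The median is at most $\max(\lambda_{i,A},\phi_{i-1}-c_i)$. Jensen's inequality gives $\mathbf E_Ue^{\phi_i}\le1+\eta\,\mathbf E_Ue^{\phi_{i-1}}$. The normalizing constant is therefore at most $1/(1-\eta)$.

Let $\lambda=\ln(Q/U)$ and $a_i=\mathbf E_{A\sim p_i}(\lambda-\lambda_{i,A})_+$. For any distribution $Q'$,
$$\mathbf E_Q\left(\ln\frac Q{Q'}\right)_+\le\mathrm{KL}(Q\|Q')+\sum_\omega(Q'(\omega)-Q(\omega))_+ .$$
Stability and Pinsker's inequality thus give $\mathbf E_Qa_i\le K_i+\sqrt{K_i/2}\le2K_i/\eta$.

Call $\omega$ *good* if $a_i(\omega)\le c_{i+1}$ for all $i<N$. By Markov's inequality, good points have $Q$-measure at least $1-\eta$. We claim that $\phi_i\ge\lambda-a_i$ at every good point.

Indeed, suppose that $\lambda\le\phi_{i-1}+c_i$. Then the median is at least $\min(\lambda_{i,A},\lambda)$, so $\phi_i\ge\lambda-a_i$. The supposition holds for $i=1$ because $\lambda\le K\le c_1$, and goodness carries it from $i$ to $i+1$.

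Each good $\omega$ is therefore output with probability at least $(1-\eta)e^{-a_N(\omega)}Q(\omega)$. Since $\mathbf E_Qa_N\le2\eta$, the output law and $Q$ share mass at least $(1-\eta)(1-3\eta)\ge1-4\eta$. ∎

### 3.2 A stable distribution over concepts

Fix a sample $S$. Let $v_g\in\{0,1\}^n$ indicate the examples that $g$ mislabels, and let $V=\{v_g:g\in C\}$. By Sauer's lemma, $\ln|V|\le B$, where $B=d\ln(n+1)$. Define
$$J=\lceil\log n\rceil+1,\qquad t_j=2^j\cdot\frac{2B}\varepsilon,\qquad\theta_j=\frac1{Jt_j}\qquad(0\le j<J).$$
Let $I(\pi;z)$ be the mutual information of the Gaussian channel of strength $z$ on input $v_g$, where $g\sim\pi$. For a weight vector $R\in[0,\infty)^n$ put
$$\Psi_R(\pi)=\sum_{j<J}\theta_jI(\pi;t_jR),\qquad F_R(\pi)=\langle R,\mathbf E_\pi v_g\rangle+\frac\varepsilon K\mathrm{KL}(P_\pi\|U)-\Psi_R(\pi).$$
Since $I(\pi;z)\le B$, we have $0\le\Psi_R\le\varepsilon$. Let $\pi_R$ be a minimizer of $F_R$, selected by a rule that depends only on the function $F_R$.

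Given $p$ and $A$, set $m=pn$ and $R=\mathbf 1_A/m$, and define $Q_{S,p,A}=P_{\pi_R}$. Examples outside $A$ have weight zero and do not affect $F_R$. We write $\bar R=(1/n,\dots,1/n)$, $F=F_{\bar R}$ and $\pi^*=\pi_{\bar R}$.

From now on $S$ is realizable. Evaluating $F$ at a consistent concept shows that $F(\pi^*)\le\varepsilon$. Writing $\Delta(\pi)=F(\pi)-F(\pi^*)$, we obtain
$$\mathrm{err}_S(\pi)\le\Delta(\pi)+2\varepsilon.\tag{3.1}$$

**Lemma 3.3.** *Every realizable $S$ is $\kappa$-stable with target $P_{\pi^*}$, where $\kappa=O(KJ^2B/(\varepsilon n))$.*

The lemma rests on two claims, in which the expectation is over $A\sim p$.

**Claim 3.4.** $\mathbf E\,F_R(\pi^*)\le F(\pi^*)+B/(8m)$.

**Claim 3.5.** $\mathbf E\,\min_\pi F_R(\pi)\ge F(\pi^*)-O(J^2B/m)$.

*Proof of Lemma 3.3.* We have $\mathrm{KL}(P_\pi\|U)=\mathbf E_{g\sim\pi}\mathrm{KL}(P_g\|U)-I(g;\omega)$, so Lemma 2.3 applies to $F_R$. It gives
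$$\frac\varepsilon K\,\mathrm{KL}(P_{\pi^*}\|P_{\pi_R})\le F_R(\pi^*)-\min_\pi F_R(\pi).$$
Take expectations, apply the claims, and substitute $m=pn$. ∎

*Proof of Claim 3.4.* Since $\mathbf ER=\bar R$, only $\Psi_R$ needs attention. We show that for all $\pi$ and $t>0$,
$$\mathbf E\,I(\pi;tR)\ge\left(1-\frac t{8m}\right)I(\pi;t\bar R).\tag{3.2}$$
This suffices because $\sum_j\theta_jt_j=1$ and $I\le B$.

Put $s=t/m$ and $c=1-s/8$. We may assume that $c>0$. Fix all strengths except the one in coordinate $l$, and let $\psi$ be the mutual information as a function of that strength. The variance of a bit is at most $1/4$, so Lemma 2.4 gives $\psi''\ge-\psi'/4\ge-\psi'(0)/4$. Hence $\psi(s)\ge\psi(0)+cs\psi'(0)$. By concavity,
$$(1-p)\psi(0)+p\psi(s)\ge\psi(0)+cps\,\psi'(0)\ge\psi(ct/n).$$
Replacing the independent coordinates of $tR$ one at a time yields $\mathbf E\,I(\pi;tR)\ge I(\pi;ct\bar R)$. Concavity and $I(\pi;0)=0$ now give (3.2). ∎

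*Proof of Claim 3.5.* We always have $F_R\ge-\varepsilon\ge F(\pi^*)-2\varepsilon$. If $m<40Jt_0$, then $\varepsilon=O(JB/m)$ and we are done. Assume that $m\ge40Jt_0$, and let $\nu=R-\bar R$.

**Coupling the channels.** For a given $\pi$, draw $g\sim\pi$ and let $v=v_g$. Let $W$ be an independent standard Brownian motion in $\mathbb R^n$, and set
$$Y^i=(t_i/n)v+W(t_i/n).$$
This is the output of the channel of strength $t_i\bar R$. Let $E_i$ be the KL divergence of the law of $Y^i$ under $\pi$ from its law under $\pi^*$. Lemma 2.3, applied to $F$, gives
$$\sum_i\theta_iE_i\le\Delta(\pi).\tag{3.3}$$
Given $Y^i$, the earlier observations are independent of $v$. The divergence for the whole sequence $(Y^0,\dots,Y^i)$ is therefore also $E_i$.

For each $j$, let $(v',Y')$ be a conditionally independent copy of $(v,Y)$ given $Y^0,\dots,Y^j$. Put $u^{(j)}=v\oplus v'$. Then $\mathbf Eu^{(j)}_l=2\,\mathbf E\,\mathrm{Var}(v_l\mid Y^j)$. A concave function lies below its tangent planes, so Lemma 2.4 gives
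$$F(\pi)-F_R(\pi)\le-\langle\nu,\mathbf Ev\rangle+\frac1{4J}\sum_{j<J}\langle\nu,\mathbf Eu^{(j)}\rangle.\tag{3.4}$$

Let $u$ be either $v$ or one of the $u^{(j)}$, and fix a sign $\sigma$. We will find a function $\Xi$ of $R$, not depending on $\pi$ and with $\mathbf E\,\Xi\le0$, such that for all $\pi$,
$$\sigma\langle\nu,\mathbf Eu\rangle\le\frac12\Delta(\pi)+\frac{8Jt_0}m\mathrm{err}_S(\pi)+\Xi+O(J^2B/m).\tag{3.5}$$

To see that this proves the claim, note that the coefficients in (3.4) have total magnitude $5/4$. By (3.1), for some $\Xi'$ of nonpositive mean,
$$F(\pi)-F_R(\pi)\le\frac58\Delta(\pi)+\frac{10Jt_0}m(\Delta(\pi)+2\varepsilon)+\Xi'+O(J^2B/m).$$
The total coefficient of $\Delta(\pi)$ is at most $7/8$, and $t_0\varepsilon=2B$. Thus $F_R(\pi)\ge F(\pi^*)-\Xi'-O(J^2B/m)$ for all $\pi$ simultaneously, as required. It remains to prove (3.5).

**One change of measure.** Write $\|y\|^2=\frac1n\sum_ly_l^2$. For a Bernoulli($p$) variable $\xi$ and $|x|\le1$, we have $\mathbf Ee^{x(\xi-p)}\le e^{px^2}$. Hence, for fixed $y\in\{-1,0,1\}^n$ and $\tau\ge1/m$, the variable
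$$Z_y=\exp\left(\frac{\sigma\langle\nu,y\rangle}\tau-\frac{\|y\|^2}{\tau^2m}\right)$$
has mean at most 1. Fix a law $\mu^*$ on such vectors. For every $R$ and every law $\mu$,
$$\sigma\langle\nu,\mathbf E_\mu y\rangle\le\tau\,\mathrm{KL}(\mu\|\mu^*)+\frac{\mathbf E_\mu\|y\|^2}{\tau m}+\tau\ln\mathbf E_{\mu^*}Z_y.\tag{3.6}$$
The last term does not depend on $\mu$. By Jensen's inequality its mean over $R$ is nonpositive. We will take $\Xi$ to be a sum of such terms.

**Approximating $u$.** Let $\hat v_i\in V$ minimize the Euclidean distance between $(t_i/n)\hat v_i$ and $Y^i$. Comparing $\hat v_i$ with $v$ and expanding the squares gives
$$t_i\|\hat v_i-v\|^2\le4\max_{w\in V\setminus\{v\}}G_w^2,$$
where $G_w$ is the standardized noise in the direction $w-v$. Each $G_w$ is a standard Gaussian, so $\mathbf Ee^{G_w^2/4}=\sqrt2$. The expected maximum is therefore at most $4\ln(\sqrt2|V|)\le6B$. Thus $\mathbf E\|\hat v_i-v\|^2\le24B/t_i$ for every $\pi$.

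If $u=v$, set $u_i=\hat v_i$. Otherwise set $u_i=\hat v_i\oplus\hat v_i'$, where $\hat v_i'$ is computed from $Y'$. On Boolean vectors, squared distance is normalized Hamming distance, so in both cases
$$\mathbf E\|u_i-u\|^2\le48B/t_i.\tag{3.7}$$

The law of $(u_0,\dots,u_i)$ under $\pi$ has divergence at most $2E_i$ from its law under $\pi^*$. For $u=v$ this is data processing. For $u=u^{(j)}$, consider the two observation sequences up to level $i$. By the chain rule, their joint divergence is $E_i$ if $i\le j$, and $E_j+2(E_i-E_j)$ if $i>j$. Data processing again applies.

**Chaining.** Let $\tau_i=\theta_i/4$, and let $i^*$ be the largest index with $\tau_{i^*}\ge1/m$. It exists because $m\ge40Jt_0$. Since $t_{J-1}>m$, we have $i^*<J-1$, and so $t_{i^*}>m/(8J)$. Decompose
$$u=u_0+\sum_{i=1}^{i^*}(u_i-u_{i-1})+(u-u_{i^*}).$$
For each $i\le i^*$, apply (3.6) to the term of index $i$, with $\tau=\tau_i$ and with $\mu^*$ its law under $\pi^*$. The resulting costs are as follows.

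- By (3.3), the divergence terms sum to at most $\sum_i2\tau_iE_i\le\Delta(\pi)/2$.
- We have $\mathbf E\|u_0\|^2\le2\,\mathrm{err}_S(\pi)+48B/t_0$. The quadratic term for $i=0$ is thus at most $(8Jt_0/m)\,\mathrm{err}_S(\pi)+O(JB/m)$.
- For $i\ge1$, (3.7) gives $\mathbf E\|u_i-u_{i-1}\|^2\le144B/t_i$. Each of these quadratic terms is $O(JB/m)$.

Finally, $u-u_{i^*}$ lies in a fixed set of at most $|V|^4$ vectors. Apply (3.6) with $\tau=1/m$ and with $\mu^*$ uniform on that set. The cost is at most $4B/m+48B/t_{i^*}=O(JB/m)$. Adding these bounds proves (3.5). ∎

*Proof of Theorem 3.1.* Apply Lemma 3.2 with the value of $\kappa$ from Lemma 3.3. For large enough $c_\eta$, the assumption on $n$ gives $24N^2\kappa/\eta^2\le\alpha$. This also implies $\kappa\le\eta^2/2$. By (3.1), $\mathrm{err}_S(\pi^*)\le2\varepsilon$. ∎

### 3.3 The learner

*Proof of Theorem 1.1.* Let $\varepsilon_0=\varepsilon/2400$. Take a protocol with error $\varepsilon_0$, so that $K=O(k\log(1/\varepsilon))$. The basic learner runs Theorem 3.1 with accuracy $\varepsilon_0$ and $\eta=1/100$, and outputs $h_\omega$. If $\alpha>1$, it first repeats each example $\lfloor\alpha\rfloor$ times and then uses privacy parameter 1. In either case it is $\alpha$-differentially private.

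We draw at least $O((d/\varepsilon)\log(1/\varepsilon))$ examples before repetition. By the relative uniform convergence bound (Blumer et al., 1989), with probability $0.99$ every $g\in C$ then satisfies $\mathrm{err}_{\mathcal D}(g)\le2\,\mathrm{err}_S(g)+\varepsilon_0$. In this event $g\sim\pi^*$ has expected error at most $5\varepsilon_0$. Its error is therefore at most $500\varepsilon_0$ with probability $0.99$.

Given $g$, draw $\omega'\sim P_g$. We can couple $\omega$ and $\omega'$ to agree with probability $0.96$. For each $x$, $\Pr[h_{\omega'}(x)\ne g(x)]\le\varepsilon_0$. By Markov's inequality, with probability $0.99$ these two functions differ on a set of $\mathcal D$-measure at most $100\varepsilon_0$. Consequently:

- with probability at least $0.9$, $\mathrm{err}_{\mathcal D}(h_\omega)\le600\varepsilon_0=\varepsilon/4$;
- for each $\varepsilon$-determined $x$, with probability at least $0.9$, $h_\omega(x)=f(x)$.

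Run the basic learner on $O(\log(1/\delta))$ disjoint samples and output the majority vote. Privacy is unchanged. A Chernoff bound gives the second condition of Definition 2.1. It also shows that, with probability $1-\delta$, three quarters of the runs have error at most $\varepsilon/4$. In that event, wherever the majority errs, at least a quarter of all runs are accurate runs that err there. The majority therefore has error at most $\varepsilon$. ∎

### 3.4 Applications

**Distribution shift.** The coupling above gives more than correctness at determined points. For every test distribution $\mathcal D'$, the basic learner satisfies
$$\mathbf E\,\mathrm{err}_{\mathcal D'}(h_\omega)\le\max\{\mathrm{err}_{\mathcal D'}(g):g\in C,\ \mathrm{err}_{\mathcal D}(g)\le\varepsilon\}+0.07.$$
By adjusting constants, $0.07$ can be replaced with any fixed positive number. Thus a transfer bound that holds for all accurate concepts also holds, up to this additive term, for a private learner that knows nothing about $\mathcal D'$.

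**PAC learning with a large privacy parameter.** The usual private learner generalizes by a union bound over $2^{\Theta(k)}$ hypotheses. That analysis needs $\Omega(k)$ examples however large $\alpha$ is. Our learner inherits its generalization from $C$, so for constant accuracy and confidence it needs only $\tilde O(d+dk/\alpha)$ examples. Conversely, a learner using $n$ examples implies $k=O(\alpha n+1)$ (Beimel et al., 2013). For bounded $d$, the sample complexity is therefore $k/\alpha$ up to powers of $\log k$, for all $1\le\alpha\le k$.

## 4 Separating extrapolation from learning

In this section we prove Theorem 1.2.

### 4.1 The class

Let $\mathcal P_t$ be the additive group of polynomials in $\mathbb F_2[T]$ of degree less than $t$. Put $L=(d+1)k$, and fix an irreducible polynomial $q$ of degree $k$. A *line* is a map $\ell:\mathcal P_k\to\mathcal P_L$ of the form
$$\ell(a)=y+ay',\qquad y\in\mathcal P_L,\quad y'\in\mathcal P_{dk}.$$
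Two distinct lines agree on at most one argument.

A concept is a tuple $\ell=(\ell_1,\dots,\ell_d)$ of lines. The domain has three kinds of points.

1. A dummy point $\bot$, which always has label 0.
2. *Incidence points* $(r,a,b)\in[d]\times\mathcal P_k\times\mathcal P_L$. The label is 1 exactly when $\ell_r(a)=b$.
3. *Test points* $(a,b)\in\mathcal P_k^d\times\mathcal P_L^d$. The *offsets* of such a point are the polynomials $\ell_r(a_r)+b_r$ for $r\in[d]$. The label is 1 exactly when more than half of the offsets have a common value and that value is divisible by $q$.

**Lemma 4.1.** *This class has $\mathrm{VC}(C)=O(d\log d)$ and $\mathrm{PRDim}(C)=O(k)$.*

*Proof.* Over any field, $M$ affine forms in $s$ variables have at most $(M+1)^s$ zero patterns, since a pattern is specified by a basis of the forms that vanish. Consider $m$ domain points. Their labels are determined by two zero patterns in the $2d$ coefficients of the lines. The first is over $\mathbb F_2(T)$ and records incidences and equalities between offsets. The second is over $\mathbb F_2[T]/(q)$ and records which offsets are divisible by $q$. Each involves at most $md^2$ forms. Shattering therefore requires $2^m\le(md^2+1)^{4d}$, which gives $m=O(d\log d)$.

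For the protocol, take a field of characteristic 2 and size between $8d^2L$ and $16d^2L$. The public coins select a uniform element of this field and three independent uniform indices in $[d]$. Alice sends the values of all $2d$ coefficient polynomials at the field element. She also sends the coefficients of the three selected lines modulo $q$.

A nonzero polynomial in $\mathcal P_L$ has fewer than $L$ roots. So, except with probability $1/8$, the evaluations let Bob decide an incidence or find all equalities between offsets. If a majority value exists, then with probability at least $7/8$ a selected index attains it. Bob can then test divisibility by $q$.

The error is at most $1/4$. The cost is $O(d\log(dk)+k)$, which is $O(k)$ because $k\ge16d\log d$. Repetition and Theorem 2.2 complete the proof. ∎

### 4.2 Lower bound on the sample complexity

Call a character $\chi:\mathcal P_L\to\{\pm1\}$ *major* if it is trivial on $e\cdot\mathcal P_{dk}$ for some nonzero $e\in\mathcal P_k$. Otherwise call it *minor*.

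**Claim 4.2.**

1. *If $\chi,\chi'$ are minor and $a\ne a'$, then $\mathbf E_\ell[\chi(\ell(a))\chi'(\ell(a'))]=0$ for a uniform line $\ell$.*
2. *If $\chi_1,\dots,\chi_d$ are major, then some $u_0\in\mathcal P_L$ satisfies $u_0\equiv1\pmod q$ and $\chi_r(u_0)=1$ for every $r$.*

*Proof.* For the first part, averaging over $y$ gives zero unless $\chi=\chi'$. In that case the expectation equals $\mathbf E_{y'}\chi((a+a')y')$, which vanishes because $\chi$ is minor.

For the second part, let $e_r$ witness that $\chi_r$ is major. Each $e_r$ is invertible modulo $q$. Choose $e_0\in\mathcal P_k$ so that $u_0=e_0e_1\cdots e_d\equiv1\pmod q$. The quotient $u_0/e_r$ is a product of $d$ elements of $\mathcal P_k$, so $u_0\in e_r\mathcal P_{dk}$ for every $r\in[d]$. ∎

*Proof of Theorem 1.2.* Consider an $\alpha$-differentially private $(\varepsilon,1/4)$-extrapolating learner that uses $n$ examples.

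**The training distribution.** Choose the target $\ell$ uniformly. The distribution $\mathcal D_\ell$ returns $\bot$ with probability $1-4\varepsilon$. Otherwise it returns $(r,a,\ell_r(a))$ for uniform $r$ and $a$.

A concept that differs from $\ell$ in $j$ lines has error at least $4\varepsilon(j/d)(1-2^{-k})\ge3\varepsilon j/d$. Every concept with error at most $\varepsilon$ therefore shares at least $2d/3$ lines with $\ell$. It follows that a test point is determined whenever all its offsets under $\ell$ are equal.

For a hypothesis $h$, define
$$\varphi_h(a,b)=\mathbf E_{u\equiv0}\,h(a,b+u)-\mathbf E_{u\equiv1}\,h(a,b+u).$$
Here $u\in\mathcal P_L$ is uniform in the indicated class modulo $q$, and it is added to every coordinate of $b$. Note that $|\varphi_h|\le1$. Write $\ell(a)=(\ell_r(a_r))_{r\in[d]}$. The point $(a,\ell(a)+u)$ is determined, and its label is 1 exactly when $q$ divides $u$. For the learner's output $h$ and an independent uniform $a\in\mathcal P_k^d$, we conclude that
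$$\mathbf E\,\varphi_h(a,\ell(a))\ge\frac34-\frac14=\frac12.$$

**Fixing the sample's shape.** The *shape* of the sample records which examples are $\bot$, together with the pair $(r,a)$ of each remaining example. It is independent of $\ell$. Let $n_r$ count the examples with index $r$, and let $N=\max_rn_r$. Then
$$\mathbf E2^N\le\sum_r\mathbf E2^{n_r}\le d\,e^{4\varepsilon n/d}.$$
By Markov's inequality, with probability at least $7/8$,
$$N\le3+\log d+6\varepsilon n/d.\tag{4.1}$$
We can thus fix a shape that satisfies (4.1) and conditioned on which
$$\mathbf E\,\varphi_h(a,\ell(a))\ge3/8.\tag{4.2}$$
The sample is now a function of $\ell$, and each line affects at most $N$ examples.

**Removing major characters.** Fix $a$ and expand $\varphi_h(a,\cdot)$ in characters. Its coefficient at $(\chi_1,\dots,\chi_d)$ is the corresponding coefficient of $h(a,\cdot)$ multiplied by
$$\mathbf E_{u\equiv0}\prod_r\chi_r(u)-\mathbf E_{u\equiv1}\prod_r\chi_r(u).$$
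If all the $\chi_r$ are major, this factor vanishes. Indeed, translation by the element $u_0$ of Claim 4.2 exchanges the two residue classes and preserves the product.

Let $M_r$ be the orthogonal projection onto minor characters in the variable $b_r$, and let $M_A=\prod_{r\in A}M_r$. We have shown that $\prod_r(\mathrm{Id}-M_r)\varphi_h=0$. Equivalently,
$$\varphi_h=\sum_{\emptyset\ne A\subseteq[d]}(-1)^{|A|+1}M_A\varphi_h.\tag{4.3}$$

**Bounding each term.** Put $\psi_{h,A}(\ell)=\mathbf E_a(M_A\varphi_h)(a,\ell(a))$. Fix $h$, and fix $\ell_r$ and $a_r$ for $r\notin A$. Each of the $2^{k|A|}$ choices of $a_A$ gives a function
$$\ell_A\mapsto(M_A\varphi_h)(a,\ell(a)).$$
Each such function has $L^2$ norm at most 1. This is because the values $\ell_r(a_r)$ for $r\in A$ are independent and uniform, and $M_A$ is an orthogonal projection in those variables.

These functions are also pairwise orthogonal. Two choices of $a_A$ differ at some $r\in A$, only minor characters occur in that coordinate, and Claim 4.2 applies. Their average therefore has norm at most $2^{-k|A|/2}$. Averaging over the other $a_r$ shows that, for every fixed $h$ and $(\ell_r)_{r\notin A}$,
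$$\mathbf E_{\ell_A}|\psi_{h,A}(\ell)|\le2^{-k|A|/2}.\tag{4.4}$$

Now let $h'$ be the learner's output when the lines indexed by $A$ are replaced by the zero line. This replacement changes at most $N|A|$ examples, and $h'$ is independent of $\ell_A$. Privacy and (4.4) give
$$\mathbf E|\psi_{h,A}(\ell)|\le e^{\alpha N|A|}\,\mathbf E|\psi_{h',A}(\ell)|\le\left(e^{\alpha N}2^{-k/2}\right)^{|A|}.$$

**Conclusion.** Combining this bound with (4.2) and (4.3),
$$\frac38\le\left(1+e^{\alpha N}2^{-k/2}\right)^d-1.$$
Hence $e^{\alpha N}\ge2^{k/2}/(4d)$. Since $k\ge16d\log d$, this implies $\alpha N\ge k/4$. The assumption on $\alpha$ gives $3+\log d\le k/(8\alpha)$. By (4.1), $6\varepsilon n/d\ge k/(8\alpha)$, and so $n\ge dk/(48\alpha\varepsilon)$. Together with Lemma 4.1, this proves the theorem. ∎

## 5 Conclusions and Open Problems

A private learner can retain the pointwise guarantee of a one-way protocol. In the worst case over classes, this multiplies the sample complexity by the VC dimension, up to logarithmic factors. Properness, the usual way to obtain the same guarantee, has no bounded overhead.

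Our bound is not tight for every individual class. For all Boolean functions on $d$ points it gives $\tilde O(d^2)$, while a proper learner needs $O(d)$ examples. It would be interesting to find a communication measure that characterizes private extrapolation class by class.

For ordinary PAC learning with $\alpha>1$, a gap remains between $\Omega(d+k/\alpha)$ and $\tilde O(d+dk/\alpha)$. Theorem 1.2 shows that any learner attaining the smaller bound for all classes must sometimes fail to extrapolate. We do not know whether such a learner exists.
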